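# A Short Proof of the Optimality of Stochastic Label Aggregation for Multi-Objective Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking model for product search is usually judged by several objectives at once. Stochastic label aggregation reduces them to one, by letting a biased coin choose the label of each training instance. Carmel, Haramaty, Lazerson and Lewin-Eytan showed that the models that are optimal for some bias are exactly those that no mixture of models dominates. In this work we give a short, self-contained proof of their theorem. We view each competing model as a line over the interval of biases, and sort the lines by the sign of their slope. The proof uses only two facts: a rising line and a falling line can be mixed into a horizontal one, and an interval is connected. It needs no separation or minimax theorem, no formula for the bias, and no finiteness or compactness of the model class. We also settle how the statement depends on the treatment of ties, and cover any number of objectives.

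## CCS CONCEPTS

• **Information systems → Learning to rank**.

## KEYWORDS

multi-objective ranking optimization, stochastic label aggregation, Pareto frontier

## 1 INTRODUCTION

A product search engine should return items that match the query and that customers are likely to buy. These goals may conflict, and each supplies its own training labels. Multi-Objective Ranking Optimization (MORO) asks for ranking models that trade such goals off efficiently.

Carmel et al. [4] proposed *stochastic label aggregation* for this task. Each training instance keeps its first label with probability $\alpha$, and its second label otherwise. Their main theorem is the identity

$$\mathscr M_{\rm stoch}=\mathrm{Par}(\mathscr M|\mathscr M^*).$$

The left side contains the models that are optimal for some $\alpha$. The right side contains the models that no random mixture of models dominates. The difficulty is to find a suitable $\alpha$ for a given undominated model. The original proof computes a break-even value of $\alpha$ for each competitor, selects two extremal competitors, proves an inequality between their ratios, and ends with a three-case verification.

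In this work we show that none of this computation is needed. The values of $\alpha$ at which an undominated model is beaten form two disjoint open subsets of $[0,1]$. One misses $1$ and the other misses $0$, so some value lies in neither. This argument is Proposition 2, and the theorem follows from it by unwinding definitions. We assume no result of [4] or of any other cited work.

Domination can mean improving both objectives, or improving one without harming the other. Both meanings occur in [4], so we treat both. Under the first, we prove the identity as stated (Theorem 1). Under the second, the difficult inclusion holds as stated, but the easy one can fail through ties at $\alpha\in\{0,1\}$. We prove that equality holds once these ties are broken by the unused objective (Theorem 2).

## 2 RELATED WORK

In expectation, stochastic label aggregation minimizes a weighted sum of costs [4]. Mahapatra et al. [12] study it among the linear scalarization methods for ranking. The relation between weighted sums and efficient points of convex sets is classical [2, 6]. In game theory it is the equivalence between being undominated by mixed strategies and being a best response to some belief. Pearce [13] derives this from the existence of an equilibrium, and the textbook proof uses a separating hyperplane (see Apt [1]). Kambhampati [8] uses repeated separation to obtain a lexicographic characterization, of which Theorem 2(b) is essentially the two-objective case. These proofs leave the existence of the weights to the theorem they cite.

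One family of self-contained proofs computes a bound on the weight from each constraint, and checks that the bounds are compatible. Kneser's two-function lemma [9], Fourier–Motzkin elimination (see Voorneveld [14]), and the proof in [4] are of this kind. Bachtler et al. [3] use the same ratios to describe the weights for which a solution is optimal. Combining two lines so that their slopes cancel is the basic step of Fourier–Motzkin elimination, and we borrow it. The induction in Appendix A.2 follows Kneser.

A second family proves minimax theorems by connectedness, as in the work of Wu [15], Joó [7] and Komiya [10]. We take from it the idea of splitting an interval into two parts that cannot cover it.

The closest work in its viewpoint is that of Long [11], on strict dominance in finite games. When the opponent has two actions, he represents the competing actions as lines over $[0,1]$ and studies the half-lines on which they win. We use the same picture.

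The characterization and the individual ideas above are therefore not ours. Our contribution is to arrange them so that the calculations, the selection of competitors and the limit arguments all drop out. Section 4.2.1 gives a detailed comparison.

## 3 MULTI-OBJECTIVE LEARNING TO RANK

### 3.1 Background

We work in the setting of [4]. Let $\mathscr I$ be a finite training sample. Each instance consists of a query, a finite list of products, and two labelings $\ell_1,\ell_2$ of that list. Let $\mathscr M$ be any set of ranking models, possibly infinite. A model $M$ incurs a real loss $\mathrm{Loss}_{\ell_i}(I,M)$ on instance $I$ under labeling $\ell_i$. Its costs are

$$c_i(M)=\mathbb E_{I\in\mathscr I}\big[\mathrm{Loss}_{\ell_i}(I,M)\big],\qquad c(M)=\big(c_1(M),c_2(M)\big).$$

### 3.2 Stochastic Label Aggregation

Fix $\alpha\in[0,1]$. Label each instance by $\ell_1$ with probability $\alpha$, and by $\ell_2$ otherwise. Let $C(M,\alpha)$ be the expected cost of $M$ under this labeling, which is written $\mathrm{Cost}_{\ell_\alpha}(M)$ in [4].

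We call $M\in\mathscr M$ *$\alpha$-optimal* if it minimizes $C(\cdot,\alpha)$ over $\mathscr M$. As in [4], the family produced by stochastic label aggregation is

$$\mathscr M_{\rm stoch}=\{M\in\mathscr M \mid M\text{ is $\alpha$-optimal for some }\alpha\in[0,1]\}.$$

## 4 THEORETICAL ANALYSIS

### 4.1 Solution Concept

*4.1.1 Mixed Models.* A mixed model $N$ is a probability distribution on $\mathscr M$ under which the losses are integrable. It answers each query with a model $K\sim N$, drawn independently of the label, and its costs are expectations over this draw. The set $\mathscr M^*$ of mixed models is convex, and it contains the *pure* models $\mathscr M$ as point masses. Nothing below changes if only finitely supported distributions are allowed.

**Proposition 1.** *For all $N\in\mathscr M^*$ and $\alpha\in[0,1]$,*

$$C(N,\alpha)=\alpha\, c_1(N)+(1-\alpha)\,c_2(N)=\mathbb E_{K\sim N}\big[C(K,\alpha)\big].$$

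*Proof.* By linearity of expectation, each of the three expressions is the average over $I\in\mathscr I$ of $\mathbb E_{K\sim N}\big[\alpha\,\mathrm{Loss}_{\ell_1}(I,K)+(1-\alpha)\,\mathrm{Loss}_{\ell_2}(I,K)\big]$. □

*4.1.2 Optimal Solutions.* For cost vectors, write $u<v$ if $u$ is smaller in both coordinates. This is how the symbol is explained in the proof of the theorem in [4, Section 4.2.1]. The solution concept is

$$\mathrm{Par}(\mathscr M|\mathscr M^*)=\{M\in\mathscr M\mid \text{no } N\in\mathscr M^* \text{ has } c(N)<c(M)\}.$$

The other meaning of domination is treated in Section 4.2.2.

### 4.2 Optimality

All the work is in the following statement about lines.

**Proposition 2.** *Let $G$ be a convex set of affine functions on $[0,1]$. If no member of $G$ is negative throughout $[0,1]$, then there is an $\alpha\in[0,1]$ at which no member of $G$ is negative.*

*Proof.* Define

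$$U=\{\alpha\in[0,1]\mid g(\alpha)<0\text{ for some $g\in G$ of slope}\ge0\},$$
$$V=\{\alpha\in[0,1]\mid g(\alpha)<0\text{ for some $g\in G$ of slope}\le0\}.$$

Both are open in $[0,1]$, being unions of open sets. A nondecreasing function that is negative at $1$ is negative throughout, so $1\notin U$. Likewise $0\notin V$.

The two sets are disjoint. Indeed, suppose a member of slope $\ge0$ and a member of slope $\le0$ are negative at the same point. Some convex combination of them has slope $0$. It belongs to $G$ and is negative at that point, hence throughout, contrary to the hypothesis.

An interval is not the union of two disjoint open proper subsets. So some $\alpha$ lies outside $U\cup V$, as required. □

*4.2.1 Optimality of Stochastic Label Aggregation.*

**Theorem 1** (Carmel et al. [4]). $\mathscr M_{\rm stoch}=\mathrm{Par}(\mathscr M|\mathscr M^*)$.

*Proof.* Fix $M\in\mathscr M$, and define the *gap* of $N\in\mathscr M^*$ by

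$$g_N(\alpha)=C(N,\alpha)-C(M,\alpha).$$

By Proposition 1, the gaps form a convex set of affine functions, and $(g_N(1),g_N(0))=c(N)-c(M)$. Hence:

1. $M\in\mathrm{Par}(\mathscr M|\mathscr M^*)$ if and only if no gap is negative throughout $[0,1]$. This is because a line is negative throughout exactly when it is negative at both ends.
2. $M\in\mathscr M_{\rm stoch}$ if and only if there is an $\alpha$ at which no gap is negative. This is because every gap is an average of gaps of pure models.

The condition in (2) clearly implies the condition in (1). The converse is Proposition 2. □

**Discussion:** Connectedness hides no work here, since one may simply take $\alpha=\sup(U\cup\{0\})$. If $\alpha\in U$, then $\alpha<1$, and the open set $U$ contains a larger point. If $\alpha\in V$, then $\alpha>0$, so $\alpha$ is a limit of points of $U$, and the open set $V$ meets $U$. Both are impossible.

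The proof is simpler than the earlier ones known to us in the following respects.

- *Separation and equilibrium proofs* [1, 8, 13] rest on a general theorem that needs its own proof. A separating vector must then be shown to be nonnegative and be normalized. Here $\alpha$ is found directly in $[0,1]$.
- *Ratio proofs* [4, 9, 14] solve for the break-even points and compare them algebraically. The proof in [4] also needs two extrema over the model class to exist. Here no ratio is formed, and only the sign of each slope is used.
- *The covering proof* [11] extracts from a finite family two lines whose half-lines cover $[0,1]$, and then combines that pair. Here nothing is extracted, because any two lines witnessing a point of $U\cap V$ will do.
- *Connectedness proofs of minimax theorems* [7, 10] are designed for nonlinear functions. They use connectedness twice, for level sets and for a segment, and show by a limit argument that the two parts of the segment are closed. Sorting by slope makes our two parts open by definition, and disjoint by a single cancellation.

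*4.2.2 Ties.* The introduction and appendix of [4] use the usual Pareto order, in which $N$ dominates $M$ if $c(N)\le c(M)$ coordinatewise and $c(N)\ne c(M)$. Let $\mathrm{Par}'(\mathscr M|\mathscr M^*)$ be the set of pure models that no mixed model dominates in this sense.

Under this order, the identity needs a tie-breaking rule. Take one query with two products, labeled $(1,1)$ by $\ell_1$ and $(1,0)$ by $\ell_2$, and let the loss count misordered pairs. The two rankings have costs $(0,0)$ and $(0,1)$. Both are $1$-optimal, yet the first dominates the second. Such ties at the endpoints are the only obstruction.

**Theorem 2.**

*(a) $\mathrm{Par}'(\mathscr M|\mathscr M^*)\subseteq\mathscr M_{\rm stoch}$. Conversely, a model that is $\alpha$-optimal for some $\alpha\in(0,1)$ belongs to $\mathrm{Par}'(\mathscr M|\mathscr M^*)$.*

*(b) Among the $1$-optimal models keep only those of least $c_2$, and among the $0$-optimal models only those of least $c_1$. With this rule, $\mathscr M_{\rm stoch}=\mathrm{Par}'(\mathscr M|\mathscr M^*)$.*

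*(c) If $\mathscr M$ has finitely many distinct cost vectors, then $\mathrm{Par}'(\mathscr M|\mathscr M^*)$ is exactly the set of models that are $\alpha$-optimal for some $\alpha\in(0,1)$.*

*Proof.* See Appendix A.1. □

The hypothesis of (c) holds whenever the loss depends only on the order in which a model places the products. It cannot be dropped, as an example from [8], adapted there from [5], shows. Let the models have costs $(t^2,(1-t)^2)$ for $t\in[0,1]$. The unique $\alpha$-optimal model is $t=1-\alpha$. So the model $t=0$ is undominated by (b), but it is optimal only for $\alpha=1$.

## 5 SUMMARY

In this work we gave a short proof that stochastic label aggregation reaches exactly the models that no mixture dominates. The biases at which such a model loses to a rising line, and those at which it loses to a falling line, cannot together cover $[0,1]$. The argument applies to every model class. It also yields the exact statement for the usual Pareto order, and extends to any number of objectives (Appendix A.2).

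## A APPENDIX

### A.1 Proof of Theorem 2

Throughout this subsection, domination refers to the usual Pareto order. We abbreviate the two frontiers by $\mathrm{Par}$ and $\mathrm{Par}'$.

*(a)* By definition $\mathrm{Par}'\subseteq\mathrm{Par}$, so Theorem 1 gives the inclusion. If $N$ dominates $M$, then $g_N$ is nonpositive at both ends of $[0,1]$ and negative at one of them. It is therefore negative on $(0,1)$, and $M$ is not $\alpha$-optimal for any $\alpha\in(0,1)$.

*(b)* A model in $\mathrm{Par}'$ is $\alpha$-optimal for some $\alpha$, by (a). It survives the tie-breaking rule, because a tied model with a smaller cost on the other objective would dominate it.

For the converse, (a) covers $\alpha\in(0,1)$, and by symmetry it remains to treat $\alpha=1$. Let $M$ minimize $c_1$, and minimize $c_2$ among the minimizers of $c_1$. Suppose that $c(N)\le c(M)$, and draw $K\sim N$. The variable $c_1(K)-c_1(M)$ is nonnegative with nonpositive mean, so it vanishes almost surely. Hence $c_2(K)\ge c_2(M)$ almost surely, and $c(N)=c(M)$. Thus $N$ does not dominate $M$.

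*(c)* One inclusion is in (a). For the other, suppose that $M\in\mathrm{Par}'$ is not $\alpha$-optimal for any $\alpha\in(0,1)$. Form the sets $U,V$ of Proposition 2 from the gaps relative to $M$. They are open, they cover $(0,1)$, and they are disjoint because $M\in\mathrm{Par}$. By connectedness, $(0,1)$ misses one of them. Exchanging the objectives if necessary, assume that it misses $V$.

At each $\alpha\in(0,1)$ the gap of some pure model is negative, and its slope is positive because $\alpha\notin V$. There are finitely many such gaps, so one of them, $g$, is negative at points arbitrarily close to $1$. Then $g(0)<g(1)\le0$, and the corresponding model dominates $M$, a contradiction. □

### A.2 Any Number of Objectives

With $k$ labelings, $\alpha$ ranges over the probability simplex $\Delta_k$ with vertices $e_1,\dots,e_k$. Then $C(N,\alpha)=\sum_i\alpha_ic_i(N)$, and $u<v$ means that $u$ is smaller in every coordinate. The proof of Theorem 1 carries over, with $\Delta_k$ in place of $[0,1]$ and the vertices in place of the endpoints, once Proposition 2 is extended as follows.

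**Proposition 3.** *Let $G$ be a convex set of affine functions on $\Delta_k$. If at each point of $\Delta_k$ some member of $G$ is negative, then some member is negative throughout $\Delta_k$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Let $F$ be the face spanned by $e_1,\dots,e_{k-1}$, and consider the convex set $G'=\{g\in G\mid g(e_k)<0\}$.

For each $p\in F$, apply the contrapositive of Proposition 2 along the segment from $p$ to $e_k$. It gives a member of $G$ that is negative on the whole segment, and hence a member of $G'$ that is negative at $p$. By induction, applied to the restrictions of $G'$ to $F$, some $g\in G'$ is negative throughout $F$. This $g$ is negative at all $k$ vertices, and therefore throughout $\Delta_k$. □
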